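# ON TOPOLOGICAL OBSTRUCTIONS TO CONVERGENCE PROOFS FOR LAYERED PERCEPTRONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network with $d$ inputs and $2h$ hidden threshold elements has about $2hd$ weights. We show that a procedure which depends continuously on the training patterns cannot be guaranteed to learn what such a network can do, unless the machine it trains has about $hd^2/2$ weights. With fewer weights, for each starting point and each number of steps, there is a solvable training set, of polynomial size and inverse polynomial margin, on which the result is scarcely better than guessing. The same holds for discontinuous rules if ties may be broken by fractional corrections.

For $h=1$ the count is asymptotically exact, and a perceptron with fixed quadratic associators attains it. For every $h$, polynomially many weights suffice for any fixed accuracy if computing time is disregarded. The lower bounds concern worst-case guarantees: the bad training set depends on the starting point.

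## CONTENTS

I Introduction
II Statement of the Theorem
III Proof of Theorem
IV Two Analogous Theorems
V A Converse
VI Geometrical Interpretation
References

## I INTRODUCTION

Novikoff's proof [1] shows that error correction teaches a single threshold element every dichotomy it is able to perform. The proof bounds the number of corrections, allows any starting weights, and has a continuous counterpart. Novikoff hoped that its principle would yield further theorems of the same kind. The one most wanted was a theorem for machines whose hidden layer is also trained. Minsky and Papert [2] asked for either such a theorem or a reason why none had been found, and the question is still raised [3].

This report gives a reason that applies to every procedure depending continuously on the data, and so to gradient training of smooth networks. *The problems a layered network can solve form too large a space to be mapped continuously into its weights.* The shortfall is a factor proportional to the number of inputs. No assumption is made about computing time, working memory, or the architecture being trained. For one pair of hidden elements we also find the number of weights needed, asymptotically, and Novikoff's argument supplies the matching procedure.

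Earlier negative results are of other kinds. Blum and Rivest [4] prove that training a small network is NP-complete, which limits efficient procedures if P $\ne$ NP. Results on local minima, such as [5], concern a particular loss and architecture. Lower bounds on the order of a perceptron, such as Sherstov's [6], concern a fixed layer of associators. In the positive direction, mistake bounds for networks are known when the learner is unrestricted [7].

The closest precedents for our method are topological. DeVore, Howard and Micchelli [8] used Borsuk's theorem to limit approximation with continuously chosen parameters. Kainen, Kůrková and Vogt [9] showed that best approximation by networks cannot be made continuous. The Borsuk–Ulam theorem has been applied to sign-rank [10] and to replicable learning [11]. Chornomaz, Moran and Waknine [12] study antipodal spheres of solvable samples in general, and the use of such spheres, and of their joins, is not ours.

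What is new here is a sphere, made of symmetric matrices, whose dimension exceeds the number of weights of the network by a factor of order $d$, and whose antipodal training sets disagree on almost every pattern. A factor $d$ also appears in the law of robustness of Bubeck and Sellke [13]. That law concerns smoothness of the response in the input, on which we impose no condition.

## II STATEMENT OF THE THEOREM

A *training set* $S$ is a list of $N$ patterns of class $+1$ and $N$ patterns of class $-1$, all in $\mathbb R^d$, with repetitions allowed. We call $S$ *$(h,\gamma)$-solvable* if its patterns lie in the unit ball and there are unit vectors $y_1,\dots,y_h$ such that

$$
\min_j |(y_j,x)|\le\gamma \ \text{ on class } +1,\qquad \min_j |(y_j,x)|\ge 3\gamma \ \text{ on class } -1 . \tag{1}
$$

Two threshold elements with weights $y_j$ and thresholds $\pm2\gamma$ detect whether $x$ lies in the band $|(y_j,x)|<2\gamma$. An output element detects whether $x$ lies in at least one band. A network with one hidden layer of $2h$ elements therefore solves $S$. Bands were used in this way by Baum [14].

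A *machine with $m$ weights* assigns to each $v\in\mathbb R^m$ a function from patterns to responses. The assignment is arbitrary.

A *procedure* has a state $u\in\mathbb R^p$, where $p\ge m$ may be as large as desired. The first $m$ coordinates of $u$ are the weights, and the rest are working memory. A *run* on $S$ from the initial state $u_0$ is a sequence satisfying

$$
u_t\in G_t(u_{t-1},S),\qquad t=1,2,\dots \tag{2}
$$

The procedure is *regular* if each $G_t$ has nonempty convex values, has closed graph, and is bounded on bounded sets. It need only be defined for the training sets under discussion.

**Theorem 1.** *Let $d\ge5$, $h\ge1$ and $N\ge hd$, and put*

$$
D=\tfrac12(d-2)(d-3)-1,\qquad \gamma=\frac1{18hN}.
$$

*Let a machine with $m<hD$ weights be trained by a regular procedure. For every initial state and every $T$, there are an $(h,\gamma)$-solvable training set and a run on it whose weights after $T$ steps misclassify more than $N-hd$ of the $2N$ patterns.*

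**Remarks:**

(1) If $N\ge hd/\varepsilon$, the fraction misclassified exceeds $(1-\varepsilon)/2$. A constant response misclassifies exactly one half.

(2) Every procedure whose steps are continuous functions of the state and the patterns is regular, and has just one run on each training set. This includes gradient flow and gradient descent for smooth networks, with or without momentum, with the patterns taken together or in any fixed order.

A locally bounded rule with jumps becomes regular if, at a jump, we admit every convex combination of its limiting values. For Rosenblatt's rule this means that a pattern lying exactly at threshold may receive any fraction of the correction. For such rules the run in the theorem may use this freedom.

(3) For $d\ge17$, a network with one hidden layer cannot be taught in this way everything it can do, however wide it is. With $k$ hidden elements it has $m=k(d+2)+1$ weights. It solves every $(h,\gamma)$-solvable set for $h=\lfloor k/2\rfloor$ if the elements are thresholds or sigmoids. If they are rectifiers we take $h=\lfloor k/3\rfloor$, since three rectifiers form a tent over a band. Provided $h\ge1$, we have $k\le5h$, and so

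$$
m\le h(5d+11)<hD .
$$

To learn $h$ bands with a guarantee, such a network needs at least about $hd/2$ hidden elements, although $2h$ or $3h$ suffice to represent them.

(4) Suppose a continuous rule examines the patterns cyclically, corrects whenever it errs, and otherwise changes its state only by corrections, so that a pass without a correction is repeated forever. A bound $B$ on the number of corrections would make it correct after $B+1$ passes. If $m<hD$, there is thus no bound in terms of $d,h,N,\gamma$ and $u_0$, not even an exponential one.

(5) The theorem does not bound the probability that a randomly started procedure fails on a training set fixed beforehand. It excludes a guarantee, like that of [1], covering all solvable training sets.

## III PROOF OF THEOREM

Let $\Sigma$ be the unit sphere of a norm on a real vector space of finite dimension greater than $m$. The Borsuk–Ulam theorem states that every continuous map from $\Sigma$ to $\mathbb R^m$ takes the same value at some pair $Q,-Q$. We first extend this to runs, by the approximation method of Cellina [15].

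**Lemma.** *Let $S(Q)$ be a training set depending continuously on $Q\in\Sigma$. For any regular procedure, initial state and $T$, there are $Q\in\Sigma$ and runs on $S(Q)$ and $S(-Q)$ whose weights agree after $T$ steps.*

*Proof.* Regard $G_t$ as a function of $\xi=(u,Q)$. For $0<\delta\le1$, take a locally finite partition of unity $\{\psi_\alpha\}$ on $\mathbb R^p\times\Sigma$ with supports of diameter less than $\delta$. Choose $\xi_\alpha$ in the support of $\psi_\alpha$ and $g_{t,\alpha}\in G_t(\xi_\alpha)$, and put

$$
g_t^\delta=\sum_\alpha\psi_\alpha\, g_{t,\alpha}.
$$

The weights produced by $g_1^\delta,\dots,g_T^\delta$ depend continuously on $Q$. They therefore agree at some pair $Q_\delta,-Q_\delta$.

By induction on $t$, the states so produced are bounded independently of $\delta$. Let $\delta\to0$ along a sequence for which $Q_\delta$ and both sequences of states converge. The limiting weights at time $T$ agree, and it remains to check (2).

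Since $G_t$ is locally bounded and has closed graph, for each $\rho>0$ its values near $\xi$ lie in the $\rho$-neighborhood of $G_t(\xi)$. That neighborhood is convex. Hence it contains $g_t^\delta(\xi_\delta)$ when $\xi_\delta\to\xi$ and $\delta$ is small. As $\rho$ is arbitrary and $G_t(\xi)$ is closed, the limiting states satisfy (2). ∎

**The sphere.** Put $n=d-3$. The symmetric $n\times n$ matrices of trace zero form a space of dimension $D$. Each such matrix $A$ can be written

$$
A=A^+-A^-,\qquad A^\pm=\tfrac12\bigl(\sqrt{A^2}\pm A\bigr).
$$

The matrices $A^\pm$ are positive semidefinite, depend continuously on $A$, and have orthogonal ranges. Their common trace is half the trace norm of $A$.

Let $\Sigma$ consist of the $h$-tuples $Q=(Q_1,\dots,Q_h)$ of such matrices with

$$
\sum_j\operatorname{tr}Q_j^+=1 .
$$

This is the unit sphere of a norm on a space of dimension $hD>m$. Write $Q^\pm=(Q_1^\pm,\dots,Q_h^\pm)$. Replacing $Q$ by $-Q$ exchanges $Q^+$ and $Q^-$.

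**The patterns.** Let $P=(P_1,\dots,P_h)$ be positive semidefinite matrices of total trace 1. Divide $[0,1]$, in a fixed order, into $hn$ consecutive intervals $I_{jl}$ whose lengths are the diagonal entries $(P_j)_{ll}$. Let $E(P)$ be the set of their endpoints. For $i=1,\dots,N$, put

$$
\tau_i=\frac{i-1/2}{N},\qquad b_i(P)=\min\bigl\{1,\ 2N\operatorname{dist}(\tau_i,E(P))\bigr\}.
$$

If $b_i>0$, then $\tau_i$ is interior to a unique interval $I_{jl}$. The $l$th column of $P_j$ is then nonzero; let $a$ be this column divided by its length. In $\mathbb R^3\times\mathbb R^n$ define

$$
x_i(P)=\tfrac12\,b_i\,(0,\,1,\,j/h,\,a), \tag{3}
$$

and call $j$ the *group* of this pattern. If $b_i=0$, put $x_i(P)=0$. In both cases put

$$
\tilde x_i(P)=x_i(P)+\tfrac12(1-b_i)\,(1,0,0,0). \tag{4}
$$

All these patterns lie in the unit ball. They depend continuously on $P$, because $(j,l)$ is locally constant where $b_i>0$, and the vector multiplying $b_i$ in (3) is bounded.

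An endpoint is at distance less than $1/(2N)$ from at most one $\tau_i$, and the endpoints 0 and 1 are that close to none. Hence $b_i<1$ for at most $hn-1$ indices, and

$$
\tilde x_i(P)=x_i(P)\quad\text{for more than } N-hd \text{ indices } i. \tag{5}
$$

Define $S(Q)$ to have the patterns $x_i(Q^-)$ in class $+1$ and the patterns $\tilde x_i(Q^+)$ in class $-1$.

**Each $S(Q)$ is solvable.** Fix $j$, and consider the subspace

$$
W_j=\bigl\{(\alpha,\,-\beta j/h,\,\beta,\,c):\ \alpha,\beta\in\mathbb R,\ c\in\ker Q_j^-\bigr\}.
$$

By (3), it is orthogonal to every pattern of class $+1$ in group $j$.

We claim that the projection on $W_j$ of every pattern of class $-1$ has length at least $1/(6h)$. Let the pattern have coefficient $b$ and, if $b>0$, group $j'$ and unit vector $a$. There are three cases.

- If $b\le\frac12$, its scalar product with $(1,0,0,0)\in W_j$ is at least $\frac14$.
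- If $b>\frac12$ and $j'=j$, then $a$ lies in the range of $Q_j^+$, hence in $\ker Q_j^-$. The scalar product with $(0,0,0,a)\in W_j$ exceeds $\frac14$.
- If $b>\frac12$ and $j'\ne j$, its scalar product with $(0,-j/h,1,0)\in W_j$ exceeds $1/(4h)$ in absolute value. That vector has length at most $\sqrt2$.

This proves the claim.

Let $e_1,\dots,e_N$ be these projections, normalized to unit length. Following Bang [16], choose signs $s_i$ maximizing the length of $z=\sum s_ie_i$. Reversing one sign cannot lengthen $z$, so $s_i(z,e_i)\ge1$ for every $i$. Also $\|z\|\le N$. The unit vector $y_j=z/\|z\|\in W_j$ therefore satisfies

$$
|(y_j,x)|\ge\frac1{6hN}=3\gamma
$$

for every $x$ of class $-1$. Every pattern of class $+1$ is zero or belongs to some group, so it is orthogonal to some $y_j$. Thus (1) holds.

**Antipodal training sets contradict each other.** By (5), more than $N-hd$ of the patterns $x_i(Q^+)$ have class $-1$ in $S(Q)$ and class $+1$ in $S(-Q)$. Likewise, more than $N-hd$ of the patterns $x_i(Q^-)$ have class $+1$ in $S(Q)$ and class $-1$ in $S(-Q)$. For any one weight vector $v$, then,

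$$
\text{errors on } S(Q)+\text{errors on } S(-Q)>2(N-hd). \tag{6}
$$

The Lemma supplies runs on $S(Q)$ and $S(-Q)$ that end in the same $v$. One of them makes more than $N-hd$ errors. ∎

**Remarks:**

Let $L(v,S)$ be a continuous loss which is never less than the number of errors.

(1) If $L$ never increases along runs, one training set defeats the procedure for all time. The run supplied for time $T$ has $L>N-hd$ at every time up to $T$. The solvable sets form a compact family, and the states at each fixed time are bounded. A diagonal subsequence, with the closed graph condition, gives a solvable set and an infinite run on which $L\ge N-hd$ throughout.

(2) Taking the best of $R$ starts does not help while $R(m+1)<hD$. Run the $R$ copies side by side, and add a step computing their losses. Apply the Lemma to the $R$ weight vectors and $R$ losses together. Each copy has the same weights and the same loss on $S(Q)$ as on $S(-Q)$. By (6), all $R$ losses exceed $N-hd$.

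## IV TWO ANALOGOUS THEOREMS

The factor $d$ is not peculiar to one hidden layer. Let $\mathcal A$ be any machine that can perform all $2^K$ dichotomies of some patterns $z_1,\dots,z_K$. Give it $n+1$ further inputs $\xi$ and one further threshold element, and let the enlarged machine $\mathcal A'$ respond with

$$
\mathcal A(z)\cdot\operatorname{sign}(y,\xi).
$$

**Theorem 2.** *Let a machine with $m<Kn$ weights, on the inputs $(z,\xi)$, be trained by a regular procedure. For every initial state and every $T$, there are a training set of $2K$ patterns that $\mathcal A'$ can solve and a run which, after $T$ steps, misclassifies at least $K-\lfloor m/n\rfloor$ of them.*

*Proof.* Put $g=\lfloor m/n\rfloor$. Let $a=(a_0,\dots,a_g)$ range over the unit sphere of $(\mathbb R^n)^{g+1}$, a space of dimension greater than $m$. Define

$$
q_i(a)=a_0+i\,a_1+\dots+i^{\,g}a_g,\qquad i=1,\dots,K .
$$

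A nonzero polynomial of degree at most $g$ has at most $g$ roots. By compactness there is $\delta>0$ such that, for every $a$, at least $K-g$ of the $q_i(a)$ have length at least $\delta$. Put

$$
\xi_i(a)=\bigl(q_i(a),\ \max\{0,\ \delta-\|q_i(a)\|\}\bigr).
$$

This vector is never zero. Let $S(a)$ have $(z_i,\xi_i)$ in class $+1$ and $(z_i,-\xi_i)$ in class $-1$. To solve it, choose $y$ orthogonal to no $\xi_i$, and set $\mathcal A(z_i)=\operatorname{sign}(y,\xi_i)$.

Whenever $\|q_i(a)\|\ge\delta$ we have $\xi_i(-a)=-\xi_i(a)$. So $S(a)$ and $S(-a)$ give opposite classes to at least $2(K-g)$ patterns, and the Lemma finishes the proof. ∎

There are deep rectifier networks for which $K$ is at least proportional to the number of weights [17]. For these, adding $n+1$ weights to the machine makes the number needed for guaranteed training at least proportional to $n$ times the original number.

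So far the start has been fixed and the problem has varied. In [1] the start is arbitrary. If that feature is required as well, a single problem suffices, and no width is enough.

Let the weights of a layered network be confined to a closed ball $B$ about the origin. Let $\sigma$ permute the elements of its first hidden layer cyclically, together with their incoming and outgoing weights. This does not change the output. Fix a training set, and let $C\subset B$ be the set of weights that solve it with some prescribed output margin.

**Theorem 3.** *Suppose the training set is solved by no network whose first-layer elements are all identical. Then there is no continuous map $F:B\to C$ that leaves each point of $C$ fixed.*

*Proof.* By Brouwer's theorem, $v=\sigma F(v)$ for some $v\in B$. Since $\sigma C=C$, this $v$ lies in $C$. Then $F(v)=v$, so $\sigma v=v$, and all first-layer elements of the solution $v$ are identical. ∎

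Thus a continuous rule on $B$ that leaves solutions alone cannot reach $C$ from every start in a bounded number of steps. With one hidden layer of monotone elements, the hypothesis holds for every dichotomy that is not linearly separable. The rule need not treat the elements symmetrically. Obstructions of this general kind are familiar in control theory [18].

## V A CONVERSE

**Theorem 4.** *Let $0<\gamma\le\frac13$.*

*(a) A machine with $\frac12d(d+1)+1$ weights has a continuous error-correction procedure which, started at zero, classifies every $(1,\gamma)$-solvable training set correctly at all times $T\ge4N/\gamma^4$.*

*(b) For all $h$ and $0<\varepsilon<1$, there is a continuous map from $(h,\gamma)$-solvable training sets to the weights of a fixed threshold network, such that the fraction of errors is always less than $\varepsilon$. The number of weights is polynomial in $h$, $d$, $1/\varepsilon$ and $\log(1/\gamma)$, and is independent of $N$.*

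Theorems 1 and 4(a) place the requirement for one band at $(\frac12+o(1))d^2$ weights. Below the bound of Theorem 1, a regular procedure cannot be guaranteed any fixed advantage over guessing. At the bound of Theorem 4(a), it can be guaranteed perfect. Part (b) shows that continuity alone cannot force a superpolynomial number of weights. Its map is not claimed to be efficiently computable.

**Proof of (a).** This is the argument of [1], with a graded correction. For a pattern $x_i$ of class $c_i$, put $w_i=c_i(1,x_ix_i^{\mathsf T})$, and use the trace scalar product on symmetric matrices. Then $\|w_i\|^2\le2$. By (1), the vector $y=(5\gamma^2,-y_1y_1^{\mathsf T})$ satisfies

$$
(w_i,y)\ge4\gamma^2,\qquad \|y\|^2\le2 .
$$

Let $\varphi(s)=\min\{1,\max\{0,2-s\}\}$ and $\eta=1/(4N)$. Define

$$
v_0=0,\qquad v_t=v_{t-1}+\eta\sum_i\varphi\bigl((w_i,v_{t-1})\bigr)\,w_i .
$$

Write $A_t=\eta\sum_i\varphi((w_i,v_{t-1}))$, which is at most $\frac12$. At step $t$, the product $(v,y)$ grows by at least $4\gamma^2A_t$, while $\|v\|^2$ grows by at most $4A_t+2A_t^2\le5A_t$. By the Cauchy–Schwarz inequality, every partial sum $A$ of the $A_t$ satisfies $16\gamma^4A^2\le10A$. Hence $A<\gamma^{-4}$, and $A_t<\eta$ for some $t\le\lceil4N/\gamma^4\rceil$.

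The rule is gradient descent on

$$
L(v)=\sum_i\Phi\bigl((w_i,v)\bigr),\qquad \Phi(s)=\int_s^\infty\varphi .
$$

The gradient of $L$ has Lipschitz constant at most $4N=1/\eta$, so $L$ never increases. When $A_t<\eta$, the values of $\varphi$ sum to less than 1. Then $\Phi=\varphi^2/2$ in every term, and $L<\frac12$. From that time on $(w_i,v)>1$ for all $i$, because $\Phi(1)=\frac12$. ∎

**Proof of (b).** We give finitely many candidate networks random priorities, so that few are ever close to the lead, and let those few vote. The use of exponential random shifts is borrowed from Miller, Peng and Xu [19].

*Candidates.* Take a $\gamma/2$-net of the unit sphere with at most $(5/\gamma)^d$ points. A candidate $H$ is an $h$-tuple of net points; let $M$ be the number of candidates. Put $\rho_H(x)=\min_j|(y_j,x)|$. The candidate responds $+1$ when $\rho_H(x)<2\gamma$, and $-1$ otherwise.

Its loss on a pattern $x$ of class $c$ is

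$$
1+\frac{2c}{\gamma}\bigl(\rho_H(x)-2\gamma\bigr),
$$

truncated to $[0,1]$. This loss is $2/\gamma$-Lipschitz in $x$ and equals 1 on an error. Let $\ell_H(S)$ be its average over $S$. If $S$ is solvable, some candidate has $\ell_H(S)=0$.

Put $\Lambda=1+\log(4M)$ and $\beta=2\Lambda/\varepsilon$. Draw independent exponential variables $r_H$ of mean 1, and define the scores

$$
s_H(S)=r_H-\beta\,\ell_H(S).
$$

Call $H$ a *leader* for $S$ if $s_H>\max_{H'} s_{H'}-1$. With probability at least $\frac34$, all $r_H$ are at most $\Lambda-1$. In that event every leader for a solvable $S$ has $\ell_H(S)<\varepsilon/2$, since the top score is nonnegative.

*There are few leaders.* By Hoeffding's inequality, some sample of $q=\lceil2\beta^2\Lambda\rceil$ patterns from $S$ reproduces every $\ell_H(S)$ within $1/(2\beta)$. Rounding these patterns to a $\gamma/(4\beta)$-net of the unit ball changes each loss by at most a further $1/(2\beta)$. So there is a fixed collection of at most $e^{\Gamma}$ vectors $(c_H)$, where

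$$
\Gamma=q\bigl(1+d\log(9\beta/\gamma)\bigr),
$$

such that for every $S$ one of them satisfies $|c_H-\beta\ell_H(S)|\le1$ for all $H$. For that vector, every leader has $r_H-c_H$ within 3 of the largest such number.

Fix one vector $(c_H)$ and an integer $J<M$. Condition on the $(J+1)$st largest value $\tau$ of $r_H-c_H$, and on which $J$ candidates exceed it. Because the exponential law has no memory, each of them exceeds $\tau$ by at least an independent exponential variable. The probability that more than $J$ values lie within 3 of the largest is therefore at most

$$
(1-e^{-3})^J\le e^{-J/21}.
$$

Take $J=\lceil21(\Gamma+2)\rceil$. If $J\ge M$ there is nothing to prove. Otherwise a union bound shows that, with probability at least $\frac34$, no $S$ has more than $J$ leaders. Fix priorities for which this event and the preceding one both occur.

*A continuous vote.* Arrange the numbers $\max\{0,\ s_H-\max_{H'} s_{H'}+1\}$ in decreasing order as $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. Then $\lambda_1=1$ and $\lambda_{J+1}=0$. The gaps $g_i=\lambda_i-\lambda_{i+1}$, for $i\le J$, are continuous in $S$ and sum to 1.

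Where $g_i>0$, the set of the $i$ highest candidates is locally constant and consists of leaders. Let $H_i$ be its first member in some fixed order. In the $i$th of $J$ subnetworks, place the weights and thresholds of $H_i$ multiplied by $g_i$, and give it the vote $g_i$. Where $g_i=0$, place zeros.

All these weights are continuous in $S$, and positive scaling does not alter a threshold element. The vote can fail only where at least half its weight is wrong. Its fraction of errors is therefore at most

$$
2\sum_i g_i\,\ell_{H_i}(S)<\varepsilon .
$$

The network has $O(Jhd)$ weights, which is polynomial as asserted. ∎

## VI GEOMETRICAL INTERPRETATION

The remarks of this section are informal and are not used above.

For a single threshold element, the solutions fill the interior of the dual cone described in [1]. That set is convex and moves continuously with the patterns, so a solution can be carried along as the problem changes.

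For one band the picture is different. In our training sets the vector $y$ must lie near the subspace orthogonal to the patterns of class $+1$. It must also avoid one hyperplane for each pattern of class $-1$. What remains is a collection of chambers. Some chamber always exists, but any particular chamber may close as the patterns move. A procedure that holds only one solution must then jump, and a continuous procedure must hold enough information to avoid jumping.

The sphere $\Sigma$ measures how much. A symmetric matrix of trace zero, taken up to scale, is a nested family of subspaces together with weights, namely the gaps between its eigenvalues. Vassiliev [20] observed that these weighted families fit together into a sphere. Our construction assigns the part of the family above zero to one class and the part below zero to the other. A solution has only $d$ coordinates, but the problems that must be kept apart fill a sphere of dimension about $d^2/2$. This is, to leading order, the weight space of the quadratic perceptron in Theorem 4(a). For one band, then, training the hidden layer by a regular procedure saves asymptotically nothing over fixing it in advance.

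For $h>1$ a polynomial gap remains between Theorems 1 and 4(b). We do not know whether $hd^2$ is the true order.
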